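# Realizability of Linear-Arithmetic SyGuS Problems over Examples Is Decidable Exactly When the Multipliers Share a Base

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether one can decide that a syntax-guided synthesis (SyGuS) problem has no solution on a finite set of examples. Hu, Cyphert, D'Antoni, and Reps gave a decision procedure for integer grammars built from addition, subtraction, and conditionals. Their grammars cannot multiply a subterm by a constant. We determine, for every set $M$ of integers, what happens when multiplication by the elements of $M$ is added. If the nonzero elements of $M$ are, up to sign, powers of one integer, then realizability is decidable for every single-invocation Presburger specification and every finite set of examples. For every other $M$, such as $\{2,3\}$, it is undecidable, even for a fixed grammar without conditionals and a single input-output example. The decision procedure rests on a structure theorem: the outputs of a nonterminal have a semi-linear overapproximation that becomes exact once logarithmically many outputs are added together. We also show that one multiplier of absolute value at least 2 makes the problem EXPSPACE-hard.

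## 1 Introduction

A SyGuS problem asks for a term that is generated by a regular tree grammar and meets a logical specification [1]. When no such term exists, the problem is *unrealizable*, and showing this takes an argument about infinitely many terms. A common approach is to find finitely many example inputs on which every term already fails [11].

Hu et al. [12] proved that realizability over finitely many examples is decidable for linear integer arithmetic (LIA) and for LIA with conditionals (CLIA). They compute the set of all output vectors of the grammar, which turns out to be semi-linear. Their arithmetic terms consist of constants, variables, sums, and differences.

Linear arithmetic ordinarily also allows a term to be multiplied by a constant. In a grammar, this is not an abbreviation: $X+X$ derives two unrelated terms, whereas $2\cdot X$ doubles one term. The output sets then stop being semi-linear, and the method of [12] no longer applies.

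We settle the question for every choice of integer multipliers. Write LIA[$M$] and CLIA[$M$] for the grammars of [12] extended with multiplication by elements of $M\subseteq\mathbb Z$. Call $M$ *single-base* if $M\subseteq\{0\}\cup\{\pm b^k\mid k\ge0\}$ for some integer $b\ge2$.

**Theorem 1.1.** *Consider single-invocation SyGuS problems with a Presburger specification and finitely many examples.*

1. *If $M$ is single-base, realizability is decidable for CLIA[$M$] grammars.*
2. *Otherwise, realizability is undecidable, even for one fixed LIA[$M$] grammar and one input-output example.*
3. *If $M$ contains an integer of absolute value at least 2, realizability is EXPSPACE-hard for LIA[$M$] grammars and input-output examples.*

Thus $\{4,8\}$ gives a decidable problem, while $\{2,3\}$ and $\{6,12\}$ do not. The decidability results of [12] are the case $M=\emptyset$.

The paper makes three contributions.

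**(1)** We construct a fixed grammar of constant expressions whose set of values is complete for the recursively enumerable (r.e.) sets (§4). Hence no sound, effective proof method can establish all one-example unrealizability facts for linear arithmetic with constant multiplication.

**(2)** We prove that semi-linear sets describe sums of logarithmically many outputs exactly, for arbitrary multipliers (§5).

**(3)** We turn this fact into a decision procedure for a single base (§6 and §7), and prove the lower bound (§8).

We do not treat division, absolute value, or let-bindings, and we do not give an upper bound matching part 3. Related work is discussed in §9.

## 2 Illustrative Examples

*One multiplier.* Consider the grammar
$$\mathit{Start}::=0\mid \mathit{Start}+x_2+\mathit{Pow}\qquad\qquad \mathit{Pow}::=x_1\mid 2\cdot \mathit{Pow}$$
on the two examples $(x_1,x_2)=(1,0)$ and $(0,1)$. A term outputs $(n,m)$, where $n$ is a sum of $m$ powers of two. If $s(n)$ is the number of ones in the binary expansion of $n$, the output set is
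$$\{(n,m)\mid s(n)\le m\le n\}.$$
The least $m$ that goes with $n=2^k-1$ is $k$. So this set is not semi-linear, and no finite automaton reading binary digits recognizes it. (A similar example appears in [3, §4.3].)

However, the semi-linear overapproximation $m\le n$ errs only when $m<\log_2(n+1)$. Our procedure exploits this in general. It reads a derivation one power of the base at a time and tracks the pending subterms exactly while they are few. When many subterms of one kind appear together, it replaces that kind by its overapproximation. The difficulty is to ensure that the numbers chosen afterwards stay small enough for the overapproximation to be exact.

*Two multipliers.* Now consider the value
$$1+m_1(1+m_2(1+\cdots))=1+m_1+m_1m_2+\cdots,$$
where each $m_i$ is $2^s3^t$ for some $s,t\ge1$. This number determines every $m_i$: subtract 1, divide out all twos and threes, and repeat. A grammar can force each pair $(s,t)$ into a semi-linear relation, but it cannot pass an exponent from one factor to the next.

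To get around this, we split the sum into its even and odd terms. Consecutive terms of one part have ratios $m_1m_2,\ m_3m_4,\dots$, and those of the other have ratios $m_2m_3,\ m_4m_5,\dots$. These ratios overlap, so two further nonterminals can together check every step of a counter machine.

## 3 Background

### 3.1 Syntax-Guided Synthesis

An *LIA[$M$] grammar* is a regular tree grammar over integer constants, variables, $+$, $-$, and the unary operators $c\cdot(\,)$ for $c\in M$. A *CLIA[$M$] grammar* may also use IfThenElse, LessThan, And, and Not. We write nested right-hand sides and unit productions freely, since both can be eliminated.

A *problem over examples* consists of a grammar, a Presburger formula $\psi(o,\bar x)$, and inputs $E=\langle i_1,\dots,i_d\rangle$. The *output vector* of a term $e$ is $(e(i_1),\dots,e(i_d))$. The problem is *realizable* if some term derived from the start nonterminal has an output vector $\vec o$ with $\bigwedge_j\psi(o_j,i_j)$. The examples are *input-output examples* if $\psi$ prescribes each $o_j$.

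Every integer greater than 1 is a power of a unique integer that is not a perfect power. So if $M$ is not single-base, it contains *independent* elements $\alpha,\beta$. This means that $|\alpha|,|\beta|\ge2$ and that $(s,t)\mapsto|\alpha|^s|\beta|^t$ is injective on $\mathbb N^2$.

### 3.2 Semi-Linear Sets and Scaled Systems

For $X,Y\subseteq\mathbb Z^d$, let $X+Y$ be the sumset. Let $X^{\langle N\rangle}$ be the set of sums of exactly $N$ elements of $X$, with repetitions allowed and $X^{\langle0\rangle}=\{0\}$. Put $X^*=\bigcup_NX^{\langle N\rangle}$. A set is *semi-linear* if it is a finite union of sets $u+\Gamma^*$ with $\Gamma$ finite. We use three classical facts.

- The semi-linear sets are, effectively, the Presburger-definable sets [7].
- The letter-count vectors of a context-free language form a computable semi-linear set [16].
- The nonnegative integer solutions of a homogeneous linear system form a monoid with a computable finite generating set [18].

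Logarithms are to base 2. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm.

**Definition 3.1.** A *scaled system* has a finite set $Q$ of nonterminals and a finite set $P$ of productions
$$p:\quad q\to v_p+c_1q_1+\dots+c_kq_k,$$
where $k\ge0$, $v_p\in\mathbb Z^d$, and the $c_i$ are positive integers. The set $X_q\subseteq\mathbb Z^d$ consists of the values of the finite derivation trees with root $q$. The system is a *$b$-system* if every coefficient is $1$ or $b$.

## 4 Proving Undecidability for Two Independent Multipliers

Fix independent $\alpha,\beta\in M$. In this section, let
$$A=\alpha^6,\qquad B=\beta^6,\qquad \mu=AB,$$
and let $D$ be the product of the distinct primes dividing $\alpha\beta$. Multiplication by $A$ or $B$ is available by nesting, and $D^6$ divides $\mu$.

### 4.1 Decomposing a Sum

A number $D^jA^sB^t$ with $j\in\{0,1,2\}$ and $s,t\in\mathbb N$ has *color* $j$. Its $p$-adic valuation is congruent to $j$ modulo 3 for every prime $p\mid D$.

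A *chain* is a finite set of colored numbers in which $D$ times each element divides the next larger element. For $p\mid D$, the sum $\Sigma C$ of a nonempty chain $C$ has the same $p$-adic valuation as $\min C$.

**Lemma 4.1.** *Let $C,C_0,C_1,C_2$ be chains, where all elements of $C_j$ have color $j$. If $\Sigma C=\Sigma C_0+\Sigma C_1+\Sigma C_2$, then $C_j$ is the set of elements of $C$ of color $j$.*

*Proof.* We use induction on the size of $C$. If $C$ is empty, so is every $C_j$.

Otherwise, let $c=\min C$ have color $j$, and fix a prime $p\mid D$. The nonzero sums $\Sigma C_i$ have $p$-adic valuations that differ modulo 3. The valuation of their total is therefore the least of these valuations. It also equals the valuation of $c$, which is $j$ modulo 3. Hence $C_j$ is nonempty, and $\min C_j$ has the same $p$-adic valuation as $c$.

This holds for all $p\mid D$, and neither number has other prime factors. So $\min C_j=c$. Remove $c$ from $C$ and $C_j$, and apply the induction hypothesis. ∎

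### 4.2 Encoding a Counter Machine

There is a deterministic two-counter machine for which the set of configurations that lead to halting is r.e.-complete [15]. Number its states $1,\dots,\ell$, and encode the configuration $(j,c_1,c_2)$ by $(\ell+1)2^{c_1}3^{c_2}+j$.

A step of the machine uses only divisibility tests, multiplications, and divisions by constants. It is therefore given by a semi-linear relation on $\mathbb N$. Add the pair $(0,0)$ and all pairs $(n,0)$ in which $n$ has a halting state, and call the result $R$. Then
$$\mathit{Halt}=\{n\mid\text{some $R$-path leads from $n$ to }0\}$$
is r.e.-complete.

For a semi-linear $L\subseteq\mathbb N^2$, let $L\triangleright X$ denote a nonterminal with values $\{A^sB^tx\mid(s,t)\in L,\ x\text{ a value of }X\}$. To build it, take the union, over the linear components $(s_0,t_0)+\{(s_i,t_i)\}_{i\ge1}^*$ of $L$, of nonterminals with productions
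$$Y::=A^{s_0}B^{t_0}\cdot X\qquad\text{and}\qquad Y::=A^{s_i}B^{t_i}\cdot Y\quad(i\ge1).$$

Let $H=\{(n+1,1)\mid n\in\mathbb N\}$ and $V=\{(1,n+1)\mid n\in\mathbb N\}$. Our grammar is
$$
\begin{aligned}
\mathit{Start}&::=\mathit{Guess}-\mathit{Even}-\mathit{Odd}\\
\mathit{Guess}&::=1+H\triangleright(D^2+G_1)\\
G_1&::=D+V\triangleright G_0\\
G_0&::=1+H\triangleright G_1\ \mid\ 1+\mu D\\
\mathit{Even}&::=1\ \mid\ 1+(R+(2,2))\triangleright\mathit{Even}\\
\mathit{Odd}&::=H\triangleright\mathit{Odd}'\\
\mathit{Odd}'&::=D\ \mid\ D+(R^{-1}+(2,2))\triangleright\mathit{Odd}'.
\end{aligned}
$$

**Theorem 4.2.** *The number $D^2\mu A^n$ is a value of $\mathit{Start}$ if and only if $n\in\mathit{Halt}$.*

*Proof.* Given $k\ge1$ and $n_0,\dots,n_{2k}\in\mathbb N$ with $n_{2k}=0$, put $P_0=1$ and
$$P_{i+1}=P_i\,\mu A^{n_i}\ \ (i\text{ even}),\qquad P_{i+1}=P_i\,\mu B^{n_i}\ \ (i\text{ odd}).$$
The values of $\mathit{Guess}$ are exactly the numbers
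$$D^2P_1+\sum_{j=0}^kP_{2j}+\sum_{j=0}^kDP_{2j+1}.\tag{1}$$
Their summands form the chain $P_0,\ DP_1,\ D^2P_1,\ P_2,\ DP_3,\ P_4,\dots$. For $0\le j<k$,
$$\frac{P_{2j+2}}{P_{2j}}=\mu^2A^{n_{2j}}B^{n_{2j+1}},\qquad\frac{P_{2j+3}}{P_{2j+1}}=\mu^2A^{n_{2j+2}}B^{n_{2j+1}}.\tag{2}$$

The values of $\mathit{Even}$ are the sums of the color-0 chains that start at 1 and have consecutive ratios $\mu^2A^sB^t$ with $(s,t)\in R$. The values of $\mathit{Odd}$ are the sums of the color-1 chains that start at some $D\mu A^m$ and have consecutive ratios $\mu^2A^sB^t$ with $(t,s)\in R$.

Suppose $n\in\mathit{Halt}$. Since $(0,0)\in R$, there is an $R$-path $n=n_0,\dots,n_{2k}=0$ with $k\ge1$. By (2), the two sums in (1) are values of $\mathit{Even}$ and $\mathit{Odd}$. Subtracting them leaves $D^2P_1=D^2\mu A^n$.

Conversely, suppose that (1) equals a value of $\mathit{Even}$, plus a value of $\mathit{Odd}$, plus $D^2\mu A^n$. Apply Lemma 4.1 with $C_2=\{D^2\mu A^n\}$. It shows that $n_0=n$, that the $\mathit{Even}$ chain is $\{P_{2j}\}_j$, and that the $\mathit{Odd}$ chain is $\{DP_{2j+1}\}_j$. By (2) and independence, $(n_i,n_{i+1})\in R$ for all $i<2k$. Hence $n\in\mathit{Halt}$. ∎

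The grammar has no variables, so one example with required output $D^2\mu A^n$ is realizable exactly when $n\in\mathit{Halt}$. This proves Theorem 1.1(2). It also shows that the unrealizable instances are not recursively enumerable.

## 5 Approximating Sums of Outputs using Semi-Linear Sets

Fix a scaled system with arbitrary coefficients. In this section, all constants, including those hidden in $O(\cdot)$, are computable from the system.

### 5.1 Weights and Circulations

A *partial tree* is a derivation tree that may have *open leaves*, which are nonterminals that have not been expanded. A tree without open leaves is *complete*. The *weight* of a node is the product of the coefficients on the path from the root to that node.

For a partial tree $T$, define $w(T)\in\mathbb N^P$ by letting $w(T)_p$ be the total weight of the nodes that use production $p$. Define $o(T)\in\mathbb N^Q$ likewise for the open leaves. The *support* of $T$ is the set of productions it uses. With $\mathrm{val}(w)=\sum_pw_pv_p$, a complete tree has value $\mathrm{val}(w(T))$.

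Let $\Delta$ be the linear map that sends the unit vector of a production $q\to v+\sum_ic_iq_i$ to $e_q-\sum_ic_ie_{q_i}$. Telescoping shows that a partial tree with root $q$ satisfies
$$\Delta w(T)=e_q-o(T).\tag{3}$$
A *circulation* is a vector $y\in\mathbb N^P$ with $\Delta y=0$.

For $y\in\mathbb N^P$, let $\nu(y)$ be the least number of partial trees whose weight vectors add up to $y$. The function $\nu$ is subadditive. Also $\nu(y)\le|y|$, because a single production is a partial tree.

**Lemma 5.1.** *There is a constant $c_1$ such that $\nu(y)\le c_1\log(2+|y|)$ for every circulation $y$.*

*Proof.* Let $y_1,\dots,y_m$ be the primitive integer vectors on the extreme rays of the cone $\{y\in\mathbb R_{\ge0}^P\mid\Delta y=0\}$. Any circulation $y$ is $\sum_it_iy_i$ with real $0\le t_i\le|y|$. It exceeds $\sum_i\lfloor t_i\rfloor y_i$ by a nonnegative integer vector of bounded norm.

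It thus suffices to fix one primitive extreme vector $y$ and prove $\nu(ky)=O(\log(2+k))$. Let $S$ be the support of $y$. By extremality, every circulation supported in $S$ is an integer multiple of $y$.

*Finding a cycle.* Let $Q_S$ be the set of left-hand sides of productions in $S$. Since $\Delta y=0$, this is also the set of nonterminals on their right-hand sides. Let $Z\subseteq Q_S$ consist of the nonterminals that have no complete tree over $S$.

We construct partial trees $C$ and $T_0$ over $S$ with a common root $q$. The tree $C$ uses at least one production and has exactly one open leaf, labeled $q$. We call the weight of this leaf $\lambda$.

- Suppose $Z=\emptyset$. Every nonterminal of $Q_S$ occurs on a right-hand side, so the dependence graph of $S$ has a cycle. Follow it and complete the side branches to obtain $C$. Let $T_0$ be a complete tree.
- Suppose $Z\ne\emptyset$. Let $\kappa_p$ be the sum of the coefficients of the $Z$-nonterminals on the right-hand side of $p$. If $p\in S$ has its left-hand side in $Z$, then $\kappa_p\ge1$. Summing the equations $\Delta y=0$ over $Z$ gives $\sum_{\mathrm{lhs}(p)\in Z}y_p=\sum_p\kappa_py_p$. So each such $p$ has exactly one child in $Z$, with coefficient 1. Follow these children around a cycle and complete the side branches. This gives $C$ with $\lambda=1$. Let $T_0$ be a single open leaf.

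*Pumping the cycle.* Obtain $T_j$ by substituting $T_{j-1}$ for the open leaf of $C$. Then
$$w(T_j)=w(T_0)+(1+\lambda+\dots+\lambda^{j-1})\,g,\qquad g=w(C)+(\lambda-1)\,w(T_0).$$
In both cases $o(T_1)=o(T_0)$, so by (3) the vector $g$ is a nonzero circulation supported in $S$. Hence $g=ay$ for an integer $a\ge1$.

Choose an integer $a'\ge1$ with $w(T_0)\le a'y$. Put $k_j=a'+a(1+\dots+\lambda^{j-1})$, with $k_0=a'$. Then
$$k_jy=w(T_j)+\big(a'y-w(T_0)\big),$$
so $\nu(k_jy)\le1+a'|y|$ for every $j$.

Moreover, $k_j<k_{j+1}\le(a+\lambda)k_j$. Subtracting the largest $k_j\le k$ from $k$ therefore removes at least a $1/(a+\lambda)$ fraction of $k$. After $O(\log(2+k))$ such subtractions, the remainder is below $k_0$. ∎

### 5.2 Grafting and Pruning

**Lemma 5.2.** *Let $T$ be a complete tree with root $q$, and let $\Omega$ be a common multiple of the weights of its nodes. Let $y$ be a circulation that is supported in the support of $T$ and has all entries divisible by $\Omega$. If $N\ge\Omega c_1\log(2+|y|)$, then $Nw(T)+y$ is the sum of the weight vectors of $N$ complete trees with root $q$.*

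*Proof.* For each nonterminal $r$ occurring in $T$, choose one node for $r$. Let $\omega_r$ be its weight and $T_r$ its subtree. Let $\Lambda$ be the linear map with $\Lambda e_r=w(T_r)$.

By Lemma 5.1, $y/\Omega$ is the sum of $w(F)$ over at most $c_1\log(2+|y|)$ partial trees $F$, each using at least one production. All their nonterminals occur in $T$.

Take such an $F$, with root $r$. Close each open leaf $s$ with $T_s$, and put the result in place of $T_r$ in a copy of $T$. By (3), the weight vector of the copy changes by
$$\omega_r\big(w(F)+\Lambda o(F)-\Lambda e_r\big)=\omega_r\big(w(F)-\Lambda\Delta w(F)\big).$$
Start with $N$ copies of $T$, and do this in $\Omega/\omega_r$ fresh copies for each $F$. There are enough copies, and the total change is $y-\Lambda\Delta y=y$. ∎

Call a complete tree *$\Omega$-reduced* if no subtree has a proper subtree with the same root nonterminal, the same support, and the same weight vector modulo $\Omega$. Such trees have height at most $|Q|(2\Omega)^{|P|}$, so they can be listed.

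**Lemma 5.3.** *For every complete tree $T$, there is an $\Omega$-reduced tree $T'$ with the same root and support such that $w(T)-w(T')$ is a circulation with entries divisible by $\Omega$.*

*Proof.* While the tree is not reduced, replace an offending subtree by its matching proper subtree. This shrinks the tree, preserves its support, and lowers its weight vector by a vector in $\Omega\mathbb N^P$. The total difference is a circulation by (3). ∎

### 5.3 The Structure Theorem

**Theorem 5.4.** *For every scaled system, one can compute a constant $c$ and, for each nonterminal $q$, finitely many* types *$\tau=(u_\tau,\Gamma_\tau)$, with $u_\tau\in X_q$ and $\Gamma_\tau\subseteq\mathbb Z^d$ finite, such that:*

*(a) $X_q\subseteq\bigcup_\tau(u_\tau+\Gamma_\tau^*)$;*

*(b) if $y\in\Gamma_\tau^{\langle K\rangle}$ and $N\ge c\log(2+K)$, then $Nu_\tau+y\in X_q^{\langle N\rangle}$.*

*Proof.* Let $\Omega$ be a common multiple of all node weights in all 1-reduced trees. We create one type for each $\Omega$-reduced tree $T_1$ with root $q$.

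Let $u_\tau$ be the value of $T_1$. Let $Y$ be the monoid of circulations that are supported in the support of $T_1$ and have entries divisible by $\Omega$. Let $\Gamma_\tau$ be the image under $\mathrm{val}$ of a finite generating set of $Y$. Lemma 5.3 gives (a).

For (b), write $y=\mathrm{val}(\hat y)$ with $\hat y\in Y$ and $|\hat y|=O(K)$. Apply Lemma 5.3 with modulus 1 to $T_1$. This gives a 1-reduced tree $T_0$ with the same support, and a circulation $y_1=w(T_1)-w(T_0)$.

Put $N'=\Omega\lfloor N/\Omega\rfloor$. The vector $y'=\hat y+N'y_1$ lies in $Y$, and
$$\log(2+|y'|)\le\log(2+K)+\log(2+N)+O(1).$$
If $c$ is large enough, then $N\ge c\log(2+K)$ implies $N'\ge\Omega c_1\log(2+|y'|)$. Lemma 5.2, applied to $T_0$, now gives $N'$ complete trees with total weight vector
$$N'w(T_0)+y'=N'w(T_1)+\hat y.$$
Add $N-N'$ copies of $T_1$ and apply $\mathrm{val}$. ∎

## 6 Solving Equations over a Single Base

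We now decide whether $0\in X_q$ in a $b$-system. With a single base, all weights are powers of $b$, so a derivation can be read one level at a time.

### 6.1 Separating the Levels

A *layered system* has two disjoint finite sets of nonterminals, called *plain* and *starred*. Let $n$ assign a number $n_r\in\mathbb N$ to each plain nonterminal, and let $F$ be a set of starred nonterminals. The pair $(n,F)$ denotes
$$\mathcal X(n,F)=\sum_{r\text{ plain}}X_r^{\langle n_r\rangle}+\sum_{r\in F}X_r^*.$$
All productions have the form $r\to v+b\cdot(n,F)$.

The value sets are the least solution. Thus $X_r=\bigcup_hX_r^h$, where $X_r^0=\emptyset$ and $X_r^{h+1}$ is the union of the sets $v+b\,\mathcal X^h(n,F)$ over the productions of $r$. Here $\mathcal X^h$ is defined like $\mathcal X$, using the sets $X_r^h$.

**Lemma 6.1.** *Given a $b$-system and a nonterminal $q$, one can compute a layered system in which $X_q$ is a finite union of sets $\mathcal X(n,F)$.*

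*Proof.* Regard the $b$-system as a context-free grammar whose terminal letters are the constants $v_p$ and the scaled occurrences $b\,r$. A letter-count vector $m$ stands for the set
$$Y_m=v+b(X_{r_1}+\dots+X_{r_k}),$$
where $v$ is the sum of its constants and $r_1,\dots,r_k$ are its scaled nonterminals, with multiplicity. Note that $Y_{m+m'}=Y_m+Y_{m'}$.

Cut each derivation tree at its topmost edges with coefficient $b$. This shows that, for each nonterminal $r$, the set $X_r$ is the union of the $Y_m$ over the count vectors of words derivable from $r$. By Parikh's theorem, $X_r$ is therefore a computable finite union of sets
$$Y_{m_0}+Y_{m_1}^*+\dots+Y_{m_l}^*.$$

Introduce a plain nonterminal for each base vector $m_0$ and a starred nonterminal for each period vector $m_i$. To obtain their productions, substitute these unions for the sets $X_{r_i}$ in $Y_m$, distribute sums over unions, and use $Y^*+Y^*=Y^*$.

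The same calculation applies to trees with fewer than $h$ scaled edges on each path, where the subtrees below the cut have fewer than $h-1$. By induction on $h$, the least solution assigns $Y_m$ to the nonterminal for $m$. ∎

A layered system becomes a scaled system when each star is given productions $r^*\to0$ and $r^*\to r+r^*$. We apply Theorem 5.4 to it and keep the types of the plain and starred nonterminals. Types of different nonterminals are regarded as different. Let $t$ be their total number.

For each starred type $\tau$, we add $u_\tau$ to $\Gamma_\tau$. Property (a) still holds. Since $u_\tau\in X_r$, property (b) becomes:

**(b′)** If $\tau$ is a type of $r$, $y\in\Gamma_\tau^{\langle K\rangle}$, and $N\ge c\log(2+K)$, then $Nu_\tau+y$ lies in $X_r^{\langle N\rangle}$ when $r$ is plain, and in $X_r^*$ when $r$ is starred.

### 6.2 A Finite Search Graph

A *configuration* is a tuple $(n,F,U,z)$, where $U$ is a set of types and $z\in\mathbb Z^d$. The types in $U$ are those we have decided to overapproximate. A *solution* of the configuration is a representation
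$$z=x+\sum_{\tau\in U}\sum_{g\in\Gamma_\tau}k_{\tau,g}\,g,\qquad x\in\mathcal X(n,F),\quad k_{\tau,g}\in\mathbb N.$$

To decide whether $0\in\mathcal X(n_0,F_0)$, we start from the *initial* configuration $(n_0,F_0,\emptyset,0)$. A configuration is *final* if $n=0$ and $z=0$.

The graph depends on integer thresholds $H_0\ge H_1\ge\dots\ge H_t\ge1$, which we choose in §6.3. A *step* from $(n,F,U,z)$ makes the following choices.

1. Choose $U'\supseteq U$, and let $i=|U'|$.
2. Choose a number $m_\tau$ of *tokens* of each type $\tau$. The types of a plain nonterminal $r$ have $n_r$ tokens in total. The types of starred nonterminals outside $F$ have none. In addition:
   - (S1) if $\tau\notin U'$, then $m_\tau\le H_i$;
   - (S2) if $\tau\in U'\setminus U$, then $m_\tau\ge H_{i-1}$, with equality when $\tau$ is starred;
   - (S3) if $\tau\in U$ is starred, then $m_\tau=0$.
3. *Expand* each token whose type is outside $U'$ by choosing a production of its nonterminal.
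4. Choose digits $a_{\tau,g}\in\{0,\dots,b-1\}$ for $\tau\in U'$ and $g\in\Gamma_\tau$.

Let the chosen productions have right-hand sides $v_l+b\cdot(n^l,F^l)$, and put
$$\delta=\sum_lv_l+\sum_{\tau\in U'}\Big(m_\tau u_\tau+\sum_{g\in\Gamma_\tau}a_{\tau,g}\,g\Big).$$
If $z-\delta\in b\mathbb Z^d$, the step leads to
$$\Big(\sum_ln^l,\ \bigcup_lF^l,\ U',\ (z-\delta)/b\Big).$$
Each configuration has finitely many successors, and they can be computed.

**Lemma 6.2 (Completeness).** *A final configuration is reachable from every configuration that has a solution.*

*Proof.* Take a solution with $x\in\mathcal X^h(n,F)$, and let $K$ be the sum of its coefficients. We use lexicographic induction on $(h,K)$. If $h=0$, then $n=0$ and $x=0$. If also $K=0$, the configuration is final.

Otherwise, write $x$ as a sum of values: $n_r$ values from $X_r^h$ for each plain $r$, and some number from $X_r^h$ for each $r\in F$. By (a), we can give each value a type $\tau$ of its nonterminal such that the value lies in $u_\tau+\Gamma_\tau^*$. Let $\hat m_\tau$ count the values of type $\tau$.

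Start with $U'=U$. While some $\tau\notin U'$ has $\hat m_\tau>H_{|U'|}$, add one such $\tau$ to $U'$. Let $i$ be the resulting size. Since the thresholds are nonincreasing, every added type has $\hat m_\tau>H_{i-1}$.

Put $m_\tau=\hat m_\tau$, except for starred types in $U'$. For those, (S2) or (S3) prescribes a number $m_\tau\le\hat m_\tau$. Conditions (S1)–(S3) now hold.

For $\tau\in U'$, the values of type $\tau$ add up to an element of $m_\tau u_\tau+\Gamma_\tau^*$. For starred types this uses $u_\tau\in\Gamma_\tau$. Merge the $\Gamma_\tau^*$ part with the coefficients of the solution, and write each resulting coefficient as $a_{\tau,g}+bk'_{\tau,g}$ with $0\le a_{\tau,g}<b$.

Every remaining value has the form $v_l+bx_l$, with $x_l\in\mathcal X^{h-1}(n^l,F^l)$, for a production of its nonterminal. Choose that production. Then
$$z=\delta+b\Big(\sum_lx_l+\sum_{\tau\in U'}\sum_gk'_{\tau,g}\,g\Big).$$
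So the step exists and its target has a solution. If $h>0$, this solution has a smaller $h$. If $h=0$, there are no tokens, and it has a smaller $K$. ∎

**Lemma 6.3 (Short paths).** *Only finitely many configurations are reachable from the initial one. Moreover, there are computable constants $C_3$ and $e$, independent of the thresholds, with the following property. A path that starts at a reachable configuration with $|U|=i$ and repeats no configuration has at most*
$$\ell_i=\log H_0+C_3H_i^e$$
*steps.*

*Proof.* The constants $C_1,C_2$ below are also computable and independent of the thresholds.

A step into a configuration with $|U|=i$ expands at most $tH_i$ tokens. Hence every reachable configuration with $|U|=i$ has $|n|\le C_1H_i$, where we take $C_1\ge|n_0|$.

In a step out of such a configuration, (S1)–(S3) allow at most $H_i$ tokens of each starred type. Therefore $\|\delta\|\le C_2H_i$. Since $U$ only grows, both bounds hold for all later steps as well.

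It follows that, $j$ steps after $(n,F,U,z)$, the last component $z_j$ satisfies
$$\|z_j\|\le\|z\|/2^j+C_2H_i.$$
Applied to the initial configuration, this gives $\|z\|\le C_2H_0$ for every reachable configuration. This proves finiteness.

It also gives $\|z_j\|\le2C_2H_i$ whenever $j\ge\log H_0$. At most $C_3H_i^e$ configurations have $|n|\le C_1H_i$ and last component of norm at most $2C_2H_i$, where $e$ is $d$ plus the number of plain nonterminals. The bound on the path follows. ∎

### 6.3 Choosing the Thresholds

Let $\gamma\ge1$ bound the size of every $\Gamma_\tau$. We need
$$H_{i-1}\ge c\log\big(2+\gamma b^{\ell_i+1}\big)\qquad(1\le i\le t).\tag{4}$$
The right-hand side is at most $C_4(\log H_0+H_i^e)$, for a computable $C_4$ that is independent of the thresholds.

Choose an integer $\theta\ge2$ with $\theta\ge C_4\big((e+1)^t\log\theta+1\big)$, and set
$$H_i=\theta^{(e+1)^{t-i}}.$$
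Then $H_{i-1}=H_i^{e+1}\ge\theta H_i^e\ge C_4(\log H_0+H_i^e)$, so (4) holds.

**Lemma 6.4 (Soundness).** *With these thresholds, if a final configuration is reachable from $(n_0,F_0,\emptyset,0)$, then $0\in\mathcal X(n_0,F_0)$.*

*Proof.* Take a path to a final configuration that repeats no configuration. We show that the configuration $j$ steps before its end has a solution in which every coefficient is less than $b^j$. For $j=0$, take $x=0$ and all coefficients zero.

For $j>0$, consider the step from $(n,F,U,z)$ to $(n',F',U',z')$. Let $x'$ and $k'_{\tau,g}<b^{j-1}$ be a solution of its target.

Split $x'$ as $\sum_lx_l$ with $x_l\in\mathcal X(n^l,F^l)$. To do so, give the summand from each $X_r^*$ to one $l$ with $r\in F^l$. Then $v_l+bx_l$ is a value of the nonterminal of the $l$-th expanded token. With $k_{\tau,g}=a_{\tau,g}+bk'_{\tau,g}<b^j$, we have
$$z=\sum_l(v_l+bx_l)+\sum_{\tau\in U'}\Big(m_\tau u_\tau+\sum_gk_{\tau,g}\,g\Big).\tag{5}$$

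For $\tau\in U$, give each token the value $u_\tau$ and keep the coefficients $k_{\tau,g}$.

For $\tau\in U'\setminus U$, we must remove the coefficients. Let $\tau$ be a type of $r$, and put $i=|U'|$. Lemma 6.3 gives $j-1\le\ell_i$, so $\sum_gk_{\tau,g}\le\gamma b^{\ell_i+1}$. By (S2) and (4), property (b′) applies. It places the whole summand for $\tau$ in $X_r^{\langle m_\tau\rangle}$ if $r$ is plain, and in $X_r^*$ if $r$ is starred. In the latter case $r\in F$, because $m_\tau>0$.

Thus (5) yields the required solution of $(n,F,U,z)$. At the initial configuration, a solution says exactly that $0\in\mathcal X(n_0,F_0)$. ∎

**Theorem 6.5.** *Given $b\ge2$, a $b$-system, a nonterminal $q$, and a semi-linear set $L\subseteq\mathbb Z^d$, it is decidable whether $X_q\cap L\ne\emptyset$.*

*Proof.* The set $-L$ is generated by productions whose coefficients are all 1. So we can add a nonterminal with value set $X_q-L$ and ask whether this set contains 0. Lemma 6.1 reduces this to finitely many questions of the form $0\in\mathcal X(n_0,F_0)$. By Lemmas 6.2–6.4, each is answered by searching a computable finite graph. ∎

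## 7 Proving Unrealizability of CLIA[$M$] Problems with Examples

Let $M\subseteq\{0\}\cup\{\pm b^k\mid k\ge0\}$, and fix a CLIA[$M$] grammar and $d$ examples. We handle conditionals by the masking and guard iteration of Hu et al. [12, §6], with Theorem 6.5 in place of their explicit semi-linear sets.

Let $\mathrm{Out}(\cdot)$ denote the set of output vectors of a nonterminal. A *guard table* $\eta$ assigns a subset of $\{0,1\}^d$ to each Boolean nonterminal. For an integer nonterminal $I$, let $\mathrm{Out}_\eta(I)$ be the set of vectors it derives when each guard $B$ may evaluate to any element of $\eta(B)$. We write $\odot$ for the componentwise product.

**Lemma 7.1.** *Given $\eta$, one can compute a $b$-system with nonterminals $(I,\sigma,\pi)$, for $\sigma\in\{1,-1\}$ and $\pi\in\{0,1\}^d$, whose value sets are $\{\sigma\,\pi\odot v\mid v\in\mathrm{Out}_\eta(I)\}$.*

*Proof.* Translate the productions of $I$ as follows.

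| Production of $I$ | Production of $(I,\sigma,\pi)$ |
|---|---|
| constant or variable with output vector $v$ | $\sigma\,\pi\odot v$ |
| $I_1\pm I_2$ | $(I_1,\sigma,\pi)+(I_2,\pm\sigma,\pi)$ |
| $(\pm b^k)\cdot I_1$ | $b^k\,(I_1,\pm\sigma,\pi)$ |
| $0\cdot I_1$ | $(I_1,\sigma,\vec0)$ |
| IfThenElse$(B,I_1,I_2)$ | $(I_1,\sigma,\pi\odot g)+(I_2,\sigma,\pi\odot(\vec1-g))$ for each $g\in\eta(B)$ |

Split each coefficient $b^k$ into factors $b$ using auxiliary nonterminals. Masks and signs commute with addition and scalar multiplication, so both inclusions follow by induction on derivations. ∎

**Theorem 7.2.** *If $M$ is single-base, realizability of CLIA[$M$] problems over finitely many examples is decidable.*

*Proof.* Start with the empty guard table $\eta$, and repeatedly enlarge $\eta(B)$ by two rules.

- For an And or Not production of $B$, add the results of applying the operator to vectors already in the table.
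- For a production $B::=\mathrm{LessThan}(I_1,I_2)$, add $g\in\{0,1\}^d$ if $\mathrm{Out}_\eta(I_1)-\mathrm{Out}_\eta(I_2)$ meets the semi-linear set $\{z\mid\forall j.\ z_j<0\Leftrightarrow g_j=1\}$.

The test in the second rule is decidable by Lemma 7.1 and Theorem 6.5. There are finitely many tables, so the process stops.

By induction on the process, every vector added to $\eta(B)$ lies in $\mathrm{Out}(B)$, and $\mathrm{Out}_\eta(I)\subseteq\mathrm{Out}(I)$ throughout. Conversely, the final table is closed under both rules. Structural induction on terms then gives $\mathrm{Out}(B)\subseteq\eta(B)$ and $\mathrm{Out}(I)\subseteq\mathrm{Out}_\eta(I)$. So the final table is exact.

It remains to test whether the output set of the start nonterminal meets the semi-linear set $\{\vec o\mid\bigwedge_j\psi(o_j,i_j)\}$. This is one more application of Theorem 6.5. ∎

This proves Theorem 1.1(1).

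## 8 The Cost of a Single Multiplier

For $M=\emptyset$, realizability of LIA grammars over input-output examples is in NP, because Parikh images have small existential Presburger descriptions [19]. One multiplier is enough to simulate nonnegative counters.

**Theorem 8.1.** *If $M$ contains an integer of absolute value $b\ge2$, realizability of LIA[$M$] grammars over input-output examples is EXPSPACE-hard.*

*Proof.* Consider a finite automaton with $d$ nonnegative counters, initially zero, in which each transition increments or decrements one counter. It is EXPSPACE-hard to decide whether a run leads from state $q_0$ to state $q_f$ [14].

Use variables $x_1,\dots,x_d$. Take the $d$ unit vectors as examples, each with required output 0. Multiplication by $b$ is available, since subtraction can correct the sign. The grammar has start nonterminal $q_0$ and productions
$$
\begin{aligned}
q&::=b\cdot q'+Y_i&&\text{if a transition $q\to q'$ increments counter }i,\\
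q&::=b\cdot q'-x_i&&\text{if a transition $q\to q'$ decrements counter }i,
\end{aligned}
$$
together with $q_f::=Z$, $\ Y_i::=x_i\mid b\cdot Y_i$, and $Z::=0\mid Z-x_i$ for all $i$.

A derivation chooses a path from $q_0$ to $q_f$, with transitions at positions $0,\dots,L-1$. Its output on example $i$ is
$$\sum_{l\text{ increments }i}b^{j_l}\ -\sum_{l\text{ decrements }i}b^l\ -\ r\,b^L,$$
where $j_l\ge l$ and $r\ge0$ are chosen freely.

If the path is a run, match each decrement with a distinct earlier increment of the same counter. Let $j_l$ be the position of the decrement matched with $l$, or $L$ if there is none. Let $r$ count the unmatched increments. The output is then zero.

Conversely, suppose the output is zero, and reduce it modulo $b^{m+1}$ for some $m<L$. The lowest $m+1$ base-$b$ digits of $\sum_{j_l\le m}b^{j_l}$ must mark exactly the decrements at positions up to $m$. A sum of $k$ powers of $b$ has digit sum at most $k$, and $j_l\le m$ implies $l\le m$. So no prefix has more decrements than increments, and the path is a run. ∎

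This completes the proof of Theorem 1.1.

## 9 Related Work

*Unrealizability in SyGuS.* The closest work is that of Hu et al. [12], from which we take the problem, the view of a grammar as a system of set equations, and the treatment of guards in §7. Their earlier tool [11] reduces unrealizability to program reachability and is incomplete. Caulfield et al. [4] prove undecidability for uninterpreted functions and for bit-vectors with concatenation, using quantified specifications. Kim [13] locates general program synthesis in the arithmetical hierarchy. Theorem 4.2 needs only linear arithmetic and one example.

*Affine counter systems.* Reachability is decidable for integer vector addition systems [8], for their affine extensions with a finite matrix monoid [2], and for one integer register with polynomial updates [6]. It is undecidable for general affine updates of several registers [2]. Our undecidable grammar computes a single integer as a combination of three independently derived values.

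Cadilhac, Chistikov, and Zetzsche [3] show that rational subsets of the Baumslag–Solitar group $\mathrm{BS}(1,b)$ have regular base-$b$ expansions. Their setting is one-dimensional and sequential, and it allows division by $b$. Ours has many dimensions and branching derivations, and regularity fails (§2).

*Dependence on the base.* The boundary in Theorem 1.1 is the one in Cobham's theorem [5]. Hieronymi and Schulz [10] show that Presburger arithmetic becomes undecidable when expanded by two non-Presburger sets that are automatic in independent bases. Their result uses quantifier alternation, which membership in a grammar's output set does not provide.

*Techniques.* Checking the even and odd steps of a computation with separate grammars is a classical idea [9], and encoding a counter machine in one number is due to Minsky [15]. The decreasing thresholds of §6 adapt Rackoff's argument for coverability [17]. In that argument, a large counter can simply be ignored. Here every pending subterm contributes to an exact sum, and Theorem 5.4 is what allows a large group of them to be replaced by a semi-linear set.
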